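\documentclass[a4paper,USenglish]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{fact*}{Fact}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\size}[1]{|#1|}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\opt}{\mathrm{opt}}

\title{A Quadratic Size Barrier for\\ Learning Model Agnostic Explanations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model-agnostic explainer looks for a few features that determine the prediction of a black box with small error. We ask how concise such an explanation can be made from few oracle calls, when every instance has an errorless explanation with $k$ features. If the model lies in a known finite class $\F$, then $O(\log\size{\F})$ examples suffice for size $k^2$ and any constant expected precision error. We show that the square is necessary: for some distribution and some class of at most $2^k$ models, size $ck^2$ and error below $1/8$ require $2^{\Omega(k)}$ examples, where $c>0$ is a constant. When membership queries are allowed and the distribution is known, we determine the exponent of the cost up to a logarithmic factor. For $1\le s\le ck$, size $sk$ requires $2^{\Omega(k/s)}$ calls in the worst case, and $2^{O((k/s)\log 2s)}\,\mathrm{poly}(k,\log\size{\F})$ calls suffice. Even under the uniform distribution, polynomially many calls force size $\Omega(k^2/\log^4k)$ on some models whose errorless explanations have average size at most $k+1$. All bounds count oracle calls and allow unlimited computation. All lower bounds hold for a random instance.
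\end{abstract}

\section{Introduction}

A person affected by an automated decision may ask which of their attributes led to it. When the classifier $f$ can only be observed through its answers, a standard reply is a set $S$ of features of the instance $\vec x$ \cite{Anchors}. The reply should be \emph{concise}, meaning that $S$ is small. It should also be \emph{precise}, meaning that a random instance agreeing with $\vec x$ on $S$ is rarely classified differently. If no such instance is classified differently, $S$ is called \emph{abductive} \cite{INM}.

Two learning approaches address these criteria for a random $\vec x$. Blanc, Lange and Tan \cite{BLT} assume that abductive explanations have average size $k$ under the uniform distribution. With polynomially many queries, they find precise explanations of size polynomial in $k$; for constant error, their analysis gives $O(k^6)$. Koriche, Lagniez, Mengel and Tran \cite{KLMT} keep the size at $k$, allow any distribution, and use only $O(k\ln(d)/\varepsilon^2)$ examples in dimension $d$, leaving the hard computation to a constraint solver. However, they compare the precision error with the loss of the best \textsc{if-then} rule. That loss can be close to $1/2$ even if every instance has an abductive explanation of size $k$, as for the parity of $k$ features.

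It is natural to try to improve the second result so that it covers the first. If errorless explanations of size $k$ exist, can a sufficiently strong solver find precise explanations of size about $k$ from few oracle calls? We show that it cannot, and that the size has to grow to about $k^2$.

\subsection{Contributions}

Table~\ref{tab.results} summarizes the results. The lower bounds are the main contribution. They hold for adaptive, randomized explainers with unlimited computation, which know both the distribution and a class of polynomial-size circuits containing the model. The upper bounds assume a known finite class $\F$ and are not computationally efficient. They show that the lower bounds are nearly optimal.

\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
Promise & Oracles & Size & Number of calls & Thm.\\
\midrule
almost all & examples & $k^2$ & $O(\log\size{\F})$ & \ref{thm.tree}\\
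all & examples & $ck^2$ & $2^{\Omega(k)}$ & \ref{thm.all}\\
almost all & both & $ck^2$ & $d^{\Omega(k)}$, for $d\ge k^5$ & \ref{thm.most}\\
\midrule
all, $\D$ known & queries & $sk$ & $2^{O((k/s)\log 2s)}\mathrm{poly}(k,\log\size{\F})$ & \ref{thm.queries}\\
all & both & $sk$ & $2^{\Omega(k/s)}$, for $s\le ck$ & \ref{thm.all}\\
\midrule
almost all, $\D$ uniform & both & $sk$ & $2^{\Omega(k/(s\ln^3k))}$, for $s\le ck/\ln^4k$ & \ref{thm.uniform}\\
\bottomrule
\end{tabular}
\caption{Cost of a small constant expected precision error under a distribution $\D$. The promise says which instances have an abductive explanation of size $k$. Each lower bound holds for some class with $\log\size{\F}=O(k\log d)$ and, except in the last row, for a specially constructed $\D$.}
\label{tab.results}
\end{table}

With examples alone, the cost thus drops from exponential to polynomial at size $\Theta(k^2)$. With membership queries and the promise on all instances, there is a gradual trade-off between size and cost. Its upper bound holds for every instance in the support of the distribution, so averaging over instances gains at most a logarithmic factor in the exponent. Finally, the polynomial in the theorem of Blanc et al.\ cannot have degree below two.

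The constructions exploit one effect. A concise explanation has to select informative features of $\vec x$, and conditioning on these features can make a very rare region of the instance space likely. We place the hard part of the model in that region.

\subsection{Related Work}

\subsubsection{Model-Specific Explanations.}

Given a description of $f$, finding the smallest precise explanation is hard for circuits \cite{WMHK}, and hard to approximate for decision trees \cite{Koz}. If every instance has an abductive explanation of size $k$, one of size $O(k^5)$ can be found from a circuit in randomized polynomial time with an \textsf{NP} oracle \cite{BKLST}. These results concern computation, whereas ours concern the information supplied by a black box.

\subsubsection{Model-Agnostic Explanations.}

The closest lower bounds are due to Blanc, Koch, Lange and Tan \cite{BKLT}, who show that finding an abductive explanation takes $\Omega(2^k+k\log d)$ queries, and to Gupta and Manoj \cite{GM}, who show that finding a shortest one can take $\Omega(\binom dk)$ queries. Both require an errorless output at a worst-case instance. Allowing a small error at a random instance changes the problem, since polynomially many queries then suffice for size $\mathrm{poly}(k)$ under the uniform distribution \cite{BLT}. We know of no earlier proof that this relaxed problem requires a size superlinear in $k$. More recent pointwise guarantees, for linear explanations and local distributions, lose a factor exponential in $k$ at fixed locality \cite{KLT}.

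\subsubsection{Techniques.}

Lemma~\ref{lem.hide} is a version of Angluin's method of approximate fingerprints \cite{Angluin}. The disjunction of codes in Theorem~\ref{thm.all} is inspired by the separation of certificate complexity from block sensitivity in \cite{GSS}. Models that behave differently on atypical inputs were used against heuristic explainers in \cite{Slack}. Our upper bounds combine known tools, which are credited where they are used.

\section{Preliminaries}

A \emph{model} is a function $f:\{0,1\}^d\to\{0,1\}$. For a distribution $\D$, an instance $\vec x$ in its support, and $S\subseteq[d]$, the \emph{precision error} is
\begin{align*}
\epsilon_{f,\vec x}(S)=\mathbb P_{\vec z\sim\D}[f(\vec z)\ne f(\vec x)\mid \vec z_S=\vec x_S].
\end{align*}
The best expected error at size $K$ is
\begin{align*}
\opt_K(f)=\mathbb E_{\vec x\sim\D}\Bigl[\min_{\size S\le K}\epsilon_{f,\vec x}(S)\Bigr].
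\end{align*}
The set $S$ is an \emph{abductive explanation} for $\vec x$ if $f(\vec z)=f(\vec x)$ for all $\vec z\in\{0,1\}^d$ with $\vec z_S=\vec x_S$. We call $f$ \emph{$k$-explainable} if every instance has an abductive explanation of size at most $k$, that is, if $f$ has certificate complexity at most $k$. We call $f$ \emph{$(k,\eta)$-explainable} under $\D$ if the instances without such an explanation have probability at most $\eta$. In these two cases, $\opt_k(f)=0$ and $\opt_k(f)\le\eta$, respectively.

An \emph{explainer of size $K$} is a randomized algorithm that receives $\vec x\sim\D$ and $f(\vec x)$, and returns a set $S$ with $\size S\le K$. It may make two kinds of \emph{oracle calls}. An \emph{example} is a pair $(\vec z,f(\vec z))$ with a fresh $\vec z\sim\D$. A \emph{membership query} returns $f(\vec z)$ for a point $\vec z$ chosen by the explainer. The \emph{error} of the explainer on $f$ is the expectation of $\epsilon_{f,\vec x}(S)$ over $\vec x$, the examples and its own coins. This is the objective of \cite{KLMT}. The explainer may depend on $\D$ and on a finite class $\F$ containing $f$.

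Throughout, $k$ and $s$ are positive integers, and $c>0$ is a sufficiently small absolute constant. The hypotheses of each lower bound imply $k\ge1/c$, so their proofs may assume that $k$ is large. We use three classical results.

\begin{fact*}[Low-density parity-check codes \cite{Gallager,SS}]
There are constants $\Delta\in\mathbb N$ and $\gamma\in(0,1/2]$ such that, for every large $n$, some linear code in $\mathbb F_2^n$ has dimension at least $\gamma n$, has minimum distance at least $\gamma n$, and is defined by parity checks on at most $\Delta$ coordinates each.
\end{fact*}
Lengths not covered by the cited constructions are obtained by adding coordinates that are forced to be zero.

\begin{fact*}[Chernoff bounds \cite{Hoeffding}]
If $X$ is binomial or hypergeometric with mean $\mu$, and $0\le\rho\le1$, then $\mathbb P[X\ge(1+\rho)\mu]\le e^{-\rho^2\mu/3}$ and $\mathbb P[X\le(1-\rho)\mu]\le e^{-\rho^2\mu/2}$.
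\end{fact*}

\begin{fact*}[Bollob\'as \cite{Bollobas}]
Let $(B_i,S_i)_{i=1}^N$ be pairs of sets with $\size{B_i}\le a$ and $\size{S_i}\le b$, such that $B_i\cap S_j=\emptyset$ if and only if $i=j$. Then $N\le\binom{a+b}{a}$.
\end{fact*}

\section{The Framework}

Each lower bound has two ingredients. The first is a \emph{reference model} $g$ for which a constant fraction of the instances have no precise explanation of size $K$. The second is a random model that has short abductive explanations, but agrees with $g$ at any given point with overwhelming probability.

\subsection{From Explainers to Reference Models}

\begin{lemma}\label{lem.hide}
Let $g$ be a model, and let $f$ be a random model such that $\mathbb P_f[f(\vec z)\ne g(\vec z)]\le\beta$ for every $\vec z$. Let $\alpha=\mathbb P_{f,\vec z\sim\D}[f(\vec z)\ne g(\vec z)]$, so that $\alpha\le\beta$. Then every explainer of size $K$ using at most $M$ examples and $Q$ membership queries has, on average over $f$, error at least
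\begin{align*}
\opt_K(g)-(Q+2)\beta-M\alpha.
\end{align*}
\end{lemma}

It matters that the bound $\beta$ holds at every point. Neither the queries nor the points on which precision is measured are distributed according to $\D$.

\begin{proof}
Run the explainer on $g$ and on $f$ with the same $\vec x$, the same $M$ example points and the same coins. Let $S$ be the output of the run on $g$, and draw $\vec z$ from $\D$ conditioned on $\vec z_S=\vec x_S$. The run on $g$ and the point $\vec z$ are independent of $f$.

Let $E$ be the event that $f$ and $g$ agree on $\vec x$, on the example points, and on the queries of the run on $g$. On $E$, the run on $f$ also returns $S$. Its average error is therefore at least $\mathbb P[E\text{ and }f(\vec z)\ne f(\vec x)]$. By a union bound, both $E$ and $f(\vec z)=g(\vec z)$ hold except with probability $(Q+2)\beta+M\alpha$. The claim follows from $\mathbb P[g(\vec z)\ne g(\vec x)]\ge\opt_K(g)$.
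\end{proof}

\subsection{Amplifying Rare Instances via Conditioning}\label{sec.table}

Let $n=\lfloor k/2\rfloor$, so that $2n\le k\le3n$. An instance is a pair $(\vec a,\vec u)$, where $\vec a$ is an $n\times n$ Boolean \emph{table} and $\vec u$ is a Boolean \emph{side vector}. An \emph{alarm} is a Boolean function $h$ of the side vector. It defines the model
\begin{align*}
F_h(\vec a,\vec u)=1\iff\text{every row of $\vec a$ contains a one, and }h(\vec u)=0.
\end{align*}
If some row is zero, that row is an abductive explanation. If $h(\vec u)=1$, any abductive explanation for $h$ is one for $F_h$. In the remaining case, we take a one from each row together with an abductive explanation for $h$. Hence $(\vec a,\vec u)$ has an abductive explanation of size at most $k$ whenever $\vec u$ has one of size at most $n$ for $h$.

We use two distributions on tables. Under $\mu_0$, each row independently receives a single one at a uniform position; then, with probability $1/2$, a uniformly chosen row is erased to zero. Under $\mu_1$, the entries are independent and equal to one with probability $16/n$. Given distributions $\nu_0,\nu_1$ on side vectors, we set
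\begin{align}\label{eq.D}
\D=(1-\eta)\,\mu_0\otimes\nu_0+\eta\,\mu_1\otimes\nu_1,\qquad\eta=2^{-n/2}\le 2^{-k/6}.
\end{align}
Write $\nu[\vec u_U]$ for the probability that a draw from $\nu$ agrees with $\vec u$ on $U$.

\begin{lemma}\label{lem.table}
Let $n\ge32$ and $K\le n^2/32$. Suppose that $h=0$ on the support of $\nu_0$, that $h=1$ on the support of $\nu_1$, and that
\begin{align}\label{eq.cover}
\nu_1[\vec u_U]\ge2^{-n/2}\,\nu_0[\vec u_U]
\end{align}
for all $\vec u$ in the support of $\nu_0$ and all $U$ with $\size U\le K$. Then $\opt_K(F_h)\ge1/7$ under the distribution (\ref{eq.D}).
\end{lemma}

To rule out an erased row, an explanation must display the ones of most rows. Each displayed one makes the second component of $\D$ about sixteen times more likely relative to the first. Undoing this gain requires $\Omega(n^2)$ zeros of the table.

\begin{proof}
Let $\vec x=(\vec a,\vec u)$, where $\vec a$ has exactly one one per row and $\vec u$ is in the support of $\nu_0$. Such instances have label $1$ and total probability at least $(1-\eta)/2$. Take $S$ with $\size S\le K$. Let $U$ be its part in the side vector, and let $j$ be the number of ones of $\vec a$ that it contains.

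Write $\mathbb P_{\D}[\vec z_S=\vec x_S]=p_++p_-+p_1$. The three terms come from the first component without erasure, the first component with erasure, and the second component. The corresponding labels are $1$, $0$ and $0$, so
\begin{align*}
\epsilon_{F_h,\vec x}(S)=\frac{p_-+p_1}{p_++p_-+p_1}.
\end{align*}

Suppose first that $j\le n/2$. There are $n-j$ rows in which $S$ fixes no one. Erasing any of them preserves agreement with $\vec x$ on $S$. Thus $p_-\ge\frac{n-j}{n}p_+\ge p_+/2$.

Suppose now that $j>n/2$. We have $p_+\le n^{-j}\nu_0[\vec u_U]$. Since $1-y\ge4^{-y}$ for $y\in[0,1/2]$, we also have $(1-16/n)^K\ge2^{-n}$. Therefore
\begin{align*}
p_1&\ge\eta\,(16/n)^j\,(1-16/n)^K\,\nu_1[\vec u_U]\\
&\ge2^{-n/2}\cdot2^{2n}n^{-j}\cdot2^{-n}\cdot2^{-n/2}\nu_0[\vec u_U]\;\ge\;p_+.
\end{align*}
In both cases the precision error is at least $1/3$. Hence $\opt_K(F_h)\ge(1-\eta)/6\ge1/7$.
\end{proof}

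\subsection{From Alarms to Lower Bounds}

It remains to find an alarm that no set of $K$ features can rule out, while a small hidden sample rules out a close approximation of it. Codes provide such an alarm, together with short explanations for all side vectors.

\begin{theorem}\label{thm.all}
Let $1\le s\le ck$. There are a dimension $d\le k^2$, a distribution $\D$, and a class $\F$ of at most $2^k$ models, all $k$-explainable, with the following property. Every explainer of size $sk$ that uses at most $2^{ck}$ examples and at most $2^{ck/s}$ membership queries has error at least $1/8$ on some $f\in\F$.
\end{theorem}

In particular, without membership queries, exponentially many examples are needed up to size $\Omega(k^2)$. With $\mathrm{poly}(k)$ calls of either kind, the size must be $\Omega(k^2/\log k)$.

\begin{proof}
Take a low-density parity-check code of length $n$, and let $r\ge\gamma n$ be its dimension. Set
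\begin{align*}
K=sk,\qquad t=\lceil6s/\gamma\rceil,\qquad\ell=\lfloor n/t\rfloor.
\end{align*}
Then $K/t\le\gamma n/2$. For small $c$, we also have $K\le n^2/32$, $\ell\ge\Delta$, and $\ell\ge n/(2t)\ge\gamma k/(42s)$.

The side vector consists of $t$ blocks of $n$ bits, so $d=n^2+tn\le k^2$. Let $h(\vec u)=1$ if and only if some block is a nonzero codeword. Let $\nu_0$ be concentrated on the zero vector. Let $\nu_1$ be uniform over the $t(2^r-1)$ vectors in which one block is a nonzero codeword and all other blocks are zero.

We check (\ref{eq.cover}). Let $\size U\le K$, and let $U_i$ be the part of $U$ in block $i$. At least $2^{r-\size{U_i}}$ codewords vanish on $U_i$. By convexity, and since $K/t\le r-1$,
\begin{align*}
\nu_1[\vec 0_U]\ge\frac{\sum_{i=1}^t(2^{r-\size{U_i}}-1)}{t\,2^r}\ge\frac{2^{r-K/t}-1}{2^r}\ge2^{-K/t-1}\ge2^{-n/2}.
\end{align*}
By Lemma~\ref{lem.table}, the reference model $g=F_h$ satisfies $\opt_K(g)\ge1/7$.

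Now form $J\subseteq[n]$ by drawing $\ell$ positions independently and uniformly. Let $h_J(\vec u)=1$ if and only if some block is a codeword with a one in $J$. Let $\F$ consist of the models $f_J=F_{h_J}$, of which there are at most $2^n$.

If $h_J(\vec u)=1$, a single block is an abductive explanation for $h_J$. If $h_J(\vec u)=0$, every block violates a parity check or vanishes on $J$. Taking the violated check or the positions $J$ in each block gives an abductive explanation of size at most $t\ell\le n$. Hence every $f_J$ is $k$-explainable.

If $f_J$ and $g$ differ at $(\vec a,\vec u)$, then $\vec u$ contains a nonzero codeword, and $J$ misses the support of the first such block. For a fixed instance, this has probability at most
\begin{align*}
\beta=(1-\gamma)^\ell\le\exp\bigl(-\gamma^2k/(42s)\bigr).
\end{align*}
The models never differ when $\vec u=\vec0$, so $\alpha\le\eta$. Since $k\ge k/s\ge1/c$, for small $c$ we obtain
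\begin{align*}
(Q+2)\beta+M\alpha\le3\cdot2^{ck/s}e^{-\gamma^2k/(42s)}+2^{ck-k/6}\le1/56.
\end{align*}
By Lemma~\ref{lem.hide}, the error averaged over $J$ is at least $1/7-1/56=1/8$.
\end{proof}

If an exponentially small fraction of the instances may lack a short explanation, the cost remains $d^{\Omega(k)}$ all the way up to size $ck^2$, even with membership queries.

\begin{theorem}\label{thm.most}
Let $k\ge1/c$ and $d\ge k^5$. There are a distribution $\D$ over $\{0,1\}^d$ and a class $\F$ of at most $d^k$ models, all $(k,2^{-k/6})$-explainable under $\D$, such that every explainer of size $ck^2$ making at most $d^{ck}$ oracle calls has error at least $1/8$ on some $f\in\F$.
\end{theorem}

\begin{proof}
Set $K=\lfloor ck^2\rfloor$, $q=\lfloor\sqrt d/k^2\rfloor$ and $B=2qK$. For small $c$, we have $2\le K\le n^2/32$, $q\ge d^{1/11}\ge2$ and $n^2+B^2\le d$. The side vector consists of $B$ blocks of $B$ bits. We pad it to reach dimension $d$ with features that are zero under $\nu_0$ and $\nu_1$ and are ignored by the alarms.

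Let $h(\vec u)=1$ if and only if at most $2K$ blocks are nonzero. Under $\nu_0$, each block independently has a single one at a uniform position. Under $\nu_1$, we choose $2K$ distinct blocks uniformly, set each of their bits to one independently with probability $1/K$, and leave the other blocks zero. Thus $h=0$ under $\nu_0$ and $h=1$ under $\nu_1$.

Let $\vec u$ be in the support of $\nu_0$, and let $U$ contain $j$ ones of $\vec u$, where $\size U\le K$. These ones lie in distinct blocks, so $\nu_0[\vec u_U]\le B^{-j}$. Under $\nu_1$, these blocks are all chosen with probability $\prod_{i=0}^{j-1}\frac{2K-i}{B-i}\ge(K/B)^j$. Hence
\begin{align*}
\nu_1[\vec u_U]\ge(K/B)^j\,K^{-j}\,(1-1/K)^K\ge B^{-j}/4.
\end{align*}
So (\ref{eq.cover}) holds, and $\opt_K(F_h)\ge1/7$.

Form $J$ by drawing $n$ blocks independently and uniformly. Let $h_J(\vec u)=1$ if and only if $h(\vec u)=1$ and some block of $J$ is zero. Let $\F$ consist of the models $F_{h_J}$, of which there are at most $B^n\le d^k$. For $\vec u$ in the support of $\nu_0$, the at most $n$ ones in the blocks of $J$ force $h_J=0$. Thus each model is $(k,\eta)$-explainable.

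If $h_J(\vec u)\ne h(\vec u)$, then $\vec u$ has at most $2K$ nonzero blocks, and all $n$ draws fall among them. For fixed $\vec u$, this has probability at most $\beta=q^{-n}\le d^{-k/33}$. For small $c$ we have $(d^{ck}+2)\beta\le1/56$, and Lemma~\ref{lem.hide} concludes the proof.
\end{proof}

\subsection{The Uniform Distribution}

Under the uniform distribution, we can no longer add a rare component. We use the upper tail of a count in its place.

\begin{theorem}\label{thm.uniform}
Let $k\ge3$, $1\le s\le ck/\ln^4k$ and $L=k/(s\ln^3k)$. There are a dimension $d\le k^2$ and a class $\F$ of at most $d^k$ models such that, under the uniform distribution:
\begin{enumerate}
\item[(i)] every $f\in\F$ is $(k,2^{-cL})$-explainable, and its smallest abductive explanations have average size at most $k+1$;
\item[(ii)] every explainer of size $sk$ making at most $2^{cL}$ oracle calls has error at least $1/25$ on some $f\in\F$.
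\end{enumerate}
\end{theorem}

Item (i) places these models in the setting of \cite{BLT}. By item (ii), an explainer with $\mathrm{poly}(d,k)$ calls and error below $1/25$ needs size $\Omega(k^2/\ln^4k)$ in that setting.

\begin{proof}
\emph{Parameters.} Let $w$ be the least positive integer with $2^w\ge64sw$. Then $w=O(\ln k)$ and $2^w=O(s\ln k)$. Set
\begin{align*}
p=2^{-w},\qquad m=\lfloor k/(2w)\rfloor\ge k/(4w),\qquad K=sk.
\end{align*}
It follows that $Kp\le4wms\,p\le m/16$. Let $b$ be the least integer with $(1-p)^b\le1/(2m)$, so that $(1-p)^b\ge1/(4m)$. Put $\lambda=bp$. From $4^{-\lambda}\le(1-p)^b\le e^{-\lambda}$ we get $1/2\le\lambda\le\ln(4m)$. In particular $b=O(s\ln^2k)$, so $b\le k$. Also, $\lambda/m\to0$ as $k\to\infty$, uniformly in $s$.

An instance consists of $m$ rows of $b$ \emph{cells}, each of $w$ bits, so $d=mbw\le k^2$. A cell is \emph{marked} if all its bits are one. Let $N(\vec z)$ be the number of marked cells, whose mean is $m\lambda$.

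\emph{The reference model.} Define
\begin{align*}
g(\vec z)=1\iff\text{every row has a marked cell, and }N(\vec z)<m(\lambda+\tfrac14).
\end{align*}
By a union bound and Chebyshev's inequality, $\mathbb P[g=1]\ge1/2-16\lambda/m\ge9/20$.

Fix $\vec x$ with $g(\vec x)=1$ and $S$ with $\size S\le K$, and condition on $\vec z_S=\vec x_S$. The cells remain independent. Call a cell \emph{touched} if it meets $S$, and let $\theta_i$ be the conditional probability that some touched cell of row $i$ is marked. Row $i$ has no marked cell with probability at least $(1-\theta_i)/(4m)$. So if $\sum_i\theta_i\le m/2$, then $g(\vec z)=0$ with probability at least $1-e^{-1/8}>1/9$.

Otherwise, the conditional mean $\mu$ of $N$ satisfies
\begin{align*}
\mu\ge\sum_i\theta_i+(mb-K)p\ge m(\lambda+\tfrac7{16}),
\end{align*}
and the conditional variance is at most $\mu$. By Chebyshev's inequality, $g(\vec z)=1$ has conditional probability at most
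\begin{align*}
\frac{\mu}{(\mu-m(\lambda+\frac14))^2}\le\frac{m(\lambda+\frac7{16})}{(3m/16)^2}\le\frac12,
\end{align*}
where we used that the left-hand side decreases in $\mu$ on this range. In both cases $\epsilon_{g,\vec x}(S)\ge1/9$. Hence $\opt_K(g)\ge1/20$.

\emph{The hidden models.} Let $\ell=\lfloor k/2\rfloor$, and note that $mb\ge m/(2p)\ge8K\ge\ell$. Let $J$ be a uniform set of $\ell$ cells, and let $N_J(\vec z)$ count its marked cells. Set $\rho=1/(8\lambda)\le1/4$, so that $m(\lambda+\frac14)=(1+2\rho)mbp$. Define $f_J(\vec z)=1$ if and only if every row has a marked cell and
\begin{align*}
N(\vec z)<(1+2\rho)mbp\quad\text{or}\quad N_J(\vec z)<(1+\rho)\ell p.
\end{align*}
Let $\F$ consist of these models, of which there are at most $d^k$. Put $\beta=\exp(-\rho^2\ell p/3)$. Our estimates for $\lambda$ and $p$ give $\beta\le e^{-c_1L}$, for an absolute constant $c_1>0$ independent of $c$.

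If a row has no marked cell, a zero from each of its cells gives an abductive explanation of size $b\le k$. Otherwise, suppose that $N_J(\vec x)<(1+\rho)\ell p$. Take a marked cell from each row and a zero from each unmarked cell of $J$. These at most $mw+\ell\le k$ features force $f_J=1$. By the Chernoff bound, the remaining instances have probability at most $\beta$, for every fixed $J$. Since $L\ge(\ln k)/c$, for small $c$ we have $\beta\le2^{-cL}$ and $\beta d\le1$. This proves (i).

Finally, fix $\vec z$. The event $f_J(\vec z)\ne g(\vec z)$ requires both $N(\vec z)\ge(1+2\rho)mbp$ and $N_J(\vec z)<(1+\rho)\ell p$. Under the first condition, $N_J(\vec z)$ is hypergeometric with mean at least $(1+2\rho)\ell p$. The second condition then has probability at most
\begin{align*}
\exp\Bigl(-\frac12\Bigl(\frac{\rho}{1+2\rho}\Bigr)^2(1+2\rho)\ell p\Bigr)\le\beta.
\end{align*}
For small $c$ we have $(2^{cL}+2)\beta\le1/100$. Lemma~\ref{lem.hide} gives error at least $1/20-1/100=1/25$, which proves (ii).
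\end{proof}

\section{Upper Bounds}

We now show that little room remains above the lower bounds. If models are described by $\sigma$ bits, as are networks of bounded size and precision, we may take $\size{\F}\le2^\sigma$.

\subsection{Learning Explanations via Decision Trees}

The next result combines the classical simulation of certificates by decision trees (see \cite{BdW}) with the use of paths as explanations \cite{BLT}.

\begin{theorem}\label{thm.tree}
Let $\F$ be a finite class and $\varepsilon,\delta\in(0,1)$. There is an explainer of size $k^2$ that does not know $\D$, uses $\lceil8\varepsilon^{-2}\ln(2\size{\F}/\delta)\rceil$ examples and no membership queries, and has the following guarantee. If $f\in\F$ is $(k,\eta)$-explainable under $\D$, then with probability at least $1-\delta$ over the examples,
\begin{align*}
\mathbb E_{\vec x\sim\D}[\epsilon_{f,\vec x}(S)]\le2\eta+\varepsilon.
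\end{align*}
\end{theorem}

\begin{proof}
For $f'\in\F$, let $\mathcal P$ and $\mathcal N$ be the sets of partial assignments of size at most $k$ that force $f'=1$ and $f'=0$, respectively. Each member of $\mathcal P$ contradicts each member of $\mathcal N$ on some feature. Define a tree $T_{f'}$ with $k$ rounds. Each round picks a member of $\mathcal P$ consistent with the values read so far, if there is one, and reads its features. The tree outputs $1$ if and only if some member of $\mathcal P$ is still consistent at the end. Its depth is at most $k^2$.

If the input extends a member of $\mathcal P$, the output is $1$. If it extends $N\in\mathcal N$, every picked member contradicts $N$ on a feature not yet read. So either some round finds no consistent member, or all of $N$ is read within $k$ rounds. In both cases the output is $0$. In particular, $\mathbb P_{\D}[T_f\ne f]\le\eta$.

The explainer chooses a tree $T$ of least empirical loss in $\{T_{f'}:f'\in\F\}$. By Hoeffding's inequality, with probability at least $1-\delta$, all empirical losses are within $\varepsilon/4$ of the true losses. In that case $\mathbb P_{\D}[T\ne f]\le\eta+\varepsilon/2$.

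The output $S$ is the set of features on the path of $\vec x$ in $T$. Then $\vec z_S=\vec x_S$ if and only if $\vec z$ and $\vec x$ reach the same leaf. A leaf of probability $\pi$, on which $T$ errs with conditional probability $q$, contributes $2\pi q(1-q)\le2\pi q$ to the expected precision error. Summing over the leaves gives the result.
\end{proof}

For the classes of Theorems~\ref{thm.all}--\ref{thm.uniform}, this uses $O((k\ln d+\ln(1/\delta))/\varepsilon^2)$ examples, which is the sample size in \cite{KLMT}.

\paragraph{Note.} The last step relies on the leaves forming a partition. Lemma~1 of \cite{KLMT} applies a similar averaging to rules that depend on $\vec x$ and may overlap, and its conclusion can then fail. Take $k=1$ and $f(\vec z)=(z_1\oplus z_2)\wedge(z_3\oplus z_4)$ under the uniform distribution. Each feature is independent of $f$, so every explainer of size $1$ has error $3/8$. The best rule has loss $1/4$ when $f(\vec x)=0$ and $1/2$ when $f(\vec x)=1$, which averages to $5/16$. None of our proofs uses that lemma.

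\subsection{Learning Explanations via Membership Queries}

We follow the halving strategy of exact learning \cite{Hegedus}. As long as some query splits the remaining models well enough, we ask it. Otherwise, their majority vote has a short explanation, as the next lemma shows. Its covering step follows the Helly-type arguments for hypergraphs of Buci\'c, Kor\'andi and Sudakov \cite{BKS}. Set
\begin{align*}
R=\max\bigl\{k+2,\;(e(s+1))^{k/s}\bigr\}.
\end{align*}

\begin{lemma}\label{lem.helly}
Let $V$ be a nonempty set of $k$-explainable models, and let $g$ be a model. Suppose that all members of $V$ agree with $g$ at $\vec x$, and that at each point fewer than $\size V/R$ members differ from $g$. Then $\vec x$ has an abductive explanation for $g$ of size at most $sk$.
\end{lemma}

\begin{proof}
Let $\vec x^B$ be $\vec x$ with the features in $B$ flipped, and let $\mathcal H$ be the family of inclusion-minimal sets $B$ with $g(\vec x^B)\ne g(\vec x)$. A set is abductive for $g$ at $\vec x$ if and only if it meets every member of $\mathcal H$.

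Every $B\in\mathcal H$ has size at most $k$. Indeed, by minimality, flipping any single feature of $B$ in $\vec x^B$ changes $g$. If $\size B>k$, consider $\vec x^B$ and $k+1$ of these neighbors. As $R\ge k+2$, some member of $V$ agrees with $g$ on all of them. Its abductive explanations at $\vec x^B$ must contain the $k+1$ corresponding features, which is impossible.

Suppose that no set of size at most $sk$ meets every member of $\mathcal H$, and take a minimal subfamily $\{B_1,\dots,B_N\}$ with this property. For each $i$, some set $S_i$ of size at most $sk$ meets all $B_j$ with $j\ne i$, and therefore misses $B_i$. By the theorem of Bollob\'as,
\begin{align*}
N\le\binom{(s+1)k}{k}\le(e(s+1))^k\le R^s.
\end{align*}

Now let $\mathcal G\subseteq\mathcal H$ be nonempty. By averaging, some $f'\in V$ differs from $g$ at fewer than $\size{\mathcal G}/R$ of the points $\vec x^B$ with $B\in\mathcal G$. An abductive explanation for $f'$ at $\vec x$ meets all other members of $\mathcal G$. So some set of size at most $k$ misses fewer than $\size{\mathcal G}/R$ members.

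Apply this step up to $s$ times, starting from $\{B_1,\dots,B_N\}$ and keeping only the missed members each time. Fewer than $N/R^s\le1$ members remain. The union of the chosen sets thus has size at most $sk$ and meets every $B_i$, a contradiction.
\end{proof}

\begin{theorem}\label{thm.queries}
Let $\F$ be a finite class of $k$-explainable models, let $\D$ be known, and let $\varepsilon,\delta\in(0,1)$. Put $H=1+\log_2\size{\F}$. There is an explainer of size $sk$ that makes at most
\begin{align*}
R\ln\size{\F}+H\bigl\lceil\varepsilon^{-1}\ln(H/\delta)\bigr\rceil
\end{align*}
membership queries and, for every $f\in\F$ and every $\vec x$ in the support of $\D$, returns $S$ with $\epsilon_{f,\vec x}(S)\le\varepsilon$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Maintain the set $V$ of models in $\F$ consistent with $f(\vec x)$ and with all answers so far. It always contains $f$. Repeat the following.
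\begin{enumerate}
\item If at some point each label is taken by at least $\size V/R$ members of $V$, query that point.
\item Otherwise, let $g$ be the majority vote of $V$, and take $S$ from Lemma~\ref{lem.helly}. Query $\lceil\varepsilon^{-1}\ln(H/\delta)\rceil$ independent points drawn from $\D$ conditioned on $\vec z_S=\vec x_S$. If all have label $f(\vec x)$, return $S$.
\end{enumerate}
Step 1 multiplies $\size V$ by at most $1-1/R$, so it occurs at most $R\ln\size{\F}$ times. If step 2 does not return, it has found $\vec z$ with $f(\vec z)\ne f(\vec x)=g(\vec z)$, which removes more than half of $V$. So step 2 occurs at most $H$ times. Each time, a set with precision error above $\varepsilon$ passes the test with probability at most $\delta/H$. A union bound concludes the proof.
\end{proof}

\section{Conclusion}

Short errorless explanations can exist for every instance of a black box while no explainer with polynomially many oracle calls finds precise explanations of comparable size. For known classes of models with polynomial description length, the worst-case size attainable from polynomially many examples is $\Theta(k^2)$. Polynomially many membership queries save at most a logarithmic factor. A stronger solver therefore cannot extend the approach of \cite{KLMT}, at size $k$ and polynomial sample size, to all $k$-explainable models.

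These statements are asymptotic and say nothing about the small values of $k$ used in experiments. Three questions remain. The exponents in Theorems~\ref{thm.all} and~\ref{thm.queries} differ by a factor $O(\log2s)$. Theorem~\ref{thm.uniform} leaves rare instances without a short abductive explanation, and we do not know whether this can be avoided. Finally, we do not know whether size $O(k^2)$ can be reached in polynomial time under the uniform distribution.

\end{document}
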